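# RT³: Recursive Training-Time Testing and the Minimax Value of Repeated Data for Quadratic Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-time testing (T³) evaluates one half of a batch after a step on the other half. From the second epoch on, however, the weights have already seen both halves. We ask whether data can be reused while every gradient is computed on examples the model has never seen, and what this costs. We introduce **recursive training-time testing** (RT³), which takes $k$ such steps on one block of data and evaluates each example $4^{k-1}$ times.

We assume the strong growth condition with constant $B$ and additive noise $\sigma^2$. We also assume a bound $\gamma\in[1/B,1]$ on the noise correlation between two episodes with swapped halves. For quadratic risks with condition number $\kappa$, in unrestricted dimension, we prove that the minimax number of examples needed for excess risk $\varepsilon$ with $P$ gradient evaluations per example is
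$$
B+\frac{B\sqrt\kappa\,\ln(1/\varepsilon)}{\min\{1+\ln P,\ 1/\gamma\}}+\frac{\kappa\sigma^2}{\varepsilon},
$$
up to a factor $O(\ln^4\kappa)$. RT³ attains this bound. The lower bound covers every randomized first-order algorithm and uses least-squares problems whose dimension and per-example curvature depend on $P$. For linear methods that use only held-out gradients, it also holds with bounded per-example curvature.

## 1 Introduction

Data-constrained training spends extra computation to make up for missing data (Muennighoff et al., 2023; Kim et al., 2025). The authors of T³ (Anonymous, 2026) suggest spending it on validation inside the update. They adapt the weights on half of a batch and measure the gradient of the other half at the adapted weights. This improves tuned language-model recipes, and they prove a benefit in a one-neuron model.

Their motivating question, whether the training set can validate each update, remains open in its literal form. The second half is held out from the temporary step, but earlier epochs have trained the persistent weights on it. Single-pass training avoids this dependence, at the price of a new batch for every step. We ask:

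Q1: *Can the same examples drive many steps if each is evaluated only at weights that do not depend on it?*

They can (Section 2). RT³ keeps one model for each large subset of the folds of a block and tests each fold on models built from other folds. When the noise correlation $\gamma$ between swapped episodes is small, the resulting gradients are as accurate as those of a fresh batch of comparable size, for up to $1/\gamma$ steps. For smooth convex risks under strong growth, each step then obeys the descent inequality of infinite-data training, up to a factor of two and an additive noise term (Theorem 1).

The cost is exponential in the number of steps. This leads to:

Q2: *Could any other training rule get more from the same data and computation?*

For quadratic risks under the same noise assumptions, none can in the worst case, up to logarithms of the condition number (Theorem 2). The statement is dimension-free and places no bound on the curvature of individual examples. It shows that $P$ passes divide the data needed for optimization by $\min\{1+\ln P,1/\gamma\}$. Reuse can therefore save a polynomial factor in data, but in this class a polynomial saving requires exponential computation.

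## 2 Recursive training-time testing

### 2.1 The update

We observe $n$ independent examples from a distribution $\mathcal D$. The loss $\ell(w,z)$ is differentiable in $w$. The population risk $L(w)=\mathbb E\,\ell(w,z)$ satisfies $\nabla L=\mathbb E\nabla\ell$ and has minimum $L^*$. For a batch $A$, write $L_A$ for its mean loss and $\xi_A=\nabla L_A-\nabla L$ for its gradient noise.

RT³ is applied to a *linear base optimizer*
$$
w_0=0,\qquad w_{t+1}=\sum_{j=0}^{t}a_jw_{t-j}-\eta\,\hat g_t ,
$$
with fixed scalars $a_j$ and $\eta$. Its state $s$ is the list of weights so far, and $w(s)$ is the last entry. The linear map $\mathcal U(s,\hat g)$ appends the next entry.

Fix a *depth* $k$ and a fold size $m$. Divide the data into blocks of $N=2km$ examples, and each block into folds $Z_1,\dots,Z_{2k}$. The blocks are processed in order. Within a block, every $S\subseteq[2k]$ with $|S|=k$ receives the incoming state. For $|S|>k$, set
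$$
s(S)=\frac1{|S|}\sum_{i\in S}\mathcal U\Big(s(S\setminus i),\ \nabla L_{Z_i}\big(w(S\setminus i)\big)\Big),\qquad w(S):=w(s(S)). \tag{1}
$$
The state $s([2k])$ is passed to the next block.

To see the relation to T³, run (1) with gradient descent on two folds $A,Q$, starting from weights $\theta$ at the empty set. The result is $\theta-\eta(\hat g_{A,Q}+\hat g_{Q,A})$, where
$$
\hat g_{A,Q}=\tfrac12\big[\nabla L_A(\theta)+\nabla L_Q(\theta-\eta\nabla L_A(\theta))\big]
$$
is the T³ gradient with an unnormalized temporary step.

### 2.2 Noise and cost

We use two assumptions. Both concern only gradients of examples that are independent of the weights.

**(A1) Strong growth with additive noise.** For all $w$,
$$
\mathbb E\|\nabla\ell(w,z)\|^2\le\nu(w):=B\|\nabla L(w)\|^2+\sigma^2 .
$$
This condition is standard (Schmidt & Le Roux, 2013; Vaswani et al., 2019). The constant $B$ plays the role of a critical batch size.

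**(A2) Swap correlation.** For independent batches $A,Q$ of any size $m\le n$, and any measurable map $u$ from batches to weights with $\mathbb E\,\nu(u(A))<\infty$,
$$
\mathbb E\big\langle\xi_Q(u(A)),\ \xi_A(u(Q))\big\rangle\le\frac\gamma m\,\mathbb E\,\nu(u(A)).
$$
The left side compares "adapt on $A$, test on $Q$" with the same episode after the halves are exchanged. By Cauchy–Schwarz, (A1) implies (A2) with $\gamma=1$. Nearly orthogonal examples give a much smaller value.

**Proposition 1 (Nearly orthogonal examples).** *Assume (A1), and suppose $\mathbb E\|\nabla\ell(w,z)\|^4\le\chi^2\nu(w)^2$ for some $\chi\ge1$. Suppose $\nabla\ell(w,z)$ lies in a subspace $\mathcal V_z$ that does not depend on $w$. Suppose also that, for each $z$, the largest cosine between $\mathcal V_z$ and $\mathcal V_{z'}$ exceeds $\gamma_0$ with probability at most $\delta$ over $z'\sim\mathcal D$. Then (A2) holds with $\gamma=\gamma_0+4n\chi\sqrt\delta$.*

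For example, let the weights enter the loss only through $Wx$, as in softmax regression. Then $\mathcal V_z$ consists of the matrices $rx^\top$, and the cosine is $|\cos\angle(x,x')|$. If $x\in\mathbb R^d$ has a uniformly random direction, then $\delta\le2e^{-d\gamma_0^2/2}$. Under the fourth-moment condition this gives $\gamma=O\big(\sqrt{\ln(nd\chi)/d}\,\big)$.

To follow a single trajectory of RT³, order the folds of each block uniformly at random and visit the sets formed by the first $k,k+1,\dots,2k$ folds. Let $w_t$ be the weights after $t$ such steps, counted across blocks. At the end of a block, $w_t$ does not depend on the orderings. If step $t$ leads to the set $S$, its noise is
$$
\Xi_t=\frac1{|S|}\sum_{i\in S}\xi_{Z_i}\big(w(S\setminus i)\big).
$$

**Proposition 2 (Held-out gradients).** *RT³ evaluates each example $4^{k-1}$ times, always at weights independent of that example. Under (A1) and (A2), if $k\le1/\gamma$, then*
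$$
\mathbb E\|\Xi_t\|^2\le\frac4N\,\mathbb E\,\nu(w_t). \tag{2}
$$

Thus every loss that RT³ computes is an unbiased validation loss for the model being tested. Inequality (2) is the variance bound for a fresh batch of $N/4$ examples. Neither fact requires convexity.

## 3 Every tested update makes progress

**Theorem 1 (Descent on reused data).** *Let $L$ be convex and $1$-smooth, and assume (A1) and (A2). Run RT³ on gradient descent with step size $1$, depth $k\le1/\gamma$, and block size $N\ge8B$. At every step,*
$$
\mathbb EL(w_{t+1})\le\mathbb EL(w_t)-\tfrac14\,\mathbb E\|\nabla L(w_t)\|^2+\frac{2\sigma^2}N .
$$
*If $L$ is also $1/\kappa$-strongly convex and $L(0)-L^*\le1$, then*
$$
\mathbb EL(w_t)-L^*\le e^{-t/(2\kappa)}+\frac{4\kappa\sigma^2}N .
$$

Gradient descent on $L$ itself satisfies the first inequality with $\frac12$ in place of $\frac14$ and no noise term. The individual losses in Theorem 1 may be nonconvex and arbitrarily sharp.

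In the strongly convex case, take $k=\lceil2\kappa\ln(2/\varepsilon)\rceil$ and suppose $k\le1/\gamma\le B$. Then a single block of $O(B+\kappa\sigma^2/\varepsilon)$ examples supports the whole run to accuracy $\varepsilon$. For comparison, the guarantee for one-pass accelerated SGD requires order $B\sqrt\kappa\ln(1/\varepsilon)$ examples already when $\sigma=0$ (Vaswani et al., 2019).

## 4 How much repeated data is worth

**Problems.** Fix $B\ge2$, $\kappa\ge8$, $\gamma\in[1/B,1]$, and $\sigma\ge0$. Consider all problems, in any finite dimension, that satisfy (A1), (A2), and $L(0)-L^*\le1$, and whose risk is quadratic with Hessian spectrum in $[1/\kappa,1]$.

**Training rules.** A *$P$-pass algorithm* makes at most $nP$ adaptive queries, where $P\ge1$ is an integer. A query names a point $w$ and an index $i$, and it returns $\ell(w,z_i)$ and $\nabla\ell(w,z_i)$. Randomization, memory, and all other computation are unrestricted. This covers T³, sharpness-aware minimization, adaptive optimizers, weight decay, and the merging of separate runs.

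Let $\mathcal E(n,P)$ be the infimum over these algorithms of the worst-case value of $\mathbb EL(\hat w)-L^*$. Define the *effective number of epochs*
$$
K=\min\{1+\ln P,\ 1/\gamma\}.
$$
Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 2 (The value of $P$ passes).** *For the class above:*

*(a) For all $n$ and $P$,*
$$
\mathcal E(n,P)\ge\max\Big\{\frac12\exp\Big(-\frac{261\,nK}{B\sqrt\kappa}\Big),\ \ \frac12-\frac{2n}B,\ \ \frac1{14}\min\Big(\frac{\kappa\sigma^2}n,\,2\Big)\Big\}.
$$
*This holds even if every individual loss is a convex quadratic.*

*(b) If $n\ge162B\ln^2\kappa$, then RT³, with the base optimizer and averaged output of Appendix B, gives*
$$
\mathcal E(n,P)\le C\kappa^3\exp\Big(-\frac{c\,nK}{B\sqrt\kappa\,\ln^2\kappa}\Big)+\frac{C\kappa\sigma^2\ln^4\kappa}n .
$$

*Consequently, for $0<\varepsilon\le1/10$, the least $n$ with $\mathcal E(n,P)\le\varepsilon$ lies between $c\,n_0$ and $Cn_0\ln^4\kappa$, where*
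$$
n_0=B+\frac{B\sqrt\kappa\,\ln(1/\varepsilon)}K+\frac{\kappa\sigma^2}\varepsilon. \tag{3}
$$

The middle term of (3) is the critical batch size times the number of accelerated steps, divided by $K$. It is the only term that computation reduces.

For example, take $\sigma=0$, $\varepsilon=1/10$, and $\gamma\le\kappa^{-1/2}$. With $\kappa^{O(1)}$ passes, every algorithm needs $\Omega(B\sqrt\kappa/\ln\kappa)$ examples. With $e^{\sqrt\kappa}$ passes, $O(B\ln^4\kappa)$ examples suffice. Any algorithm that uses only $B\,\mathrm{polylog}\,\kappa$ examples needs $\exp(\sqrt\kappa/\mathrm{polylog}\,\kappa)$ passes.

The hard problems in (a) have very large per-example curvature. Its only role is to force algorithms to use held-out gradients. Call a method *linear and held-out* if two conditions hold. First, its query points and output are linear combinations of earlier gradients. Second, no example is queried at a point built, directly or through earlier points, from a gradient of that example. RT³ is such a method, and so is any weight average of single-epoch SGD runs started at zero.

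**Corollary 1 (The cost of exact validation).** *For linear held-out methods, the bounds in Theorem 2(a) hold even if every individual loss is a convex, $B$-smooth quadratic.*

**Why the exchange rate is logarithmic.** On a least-squares problem, the error of a gradient method is a polynomial in the Hessians of the examples. Each monomial records a sequence of examples, and averaging over many sequences reduces noise. Held-out gradients allow only sequences without repetition. To avoid repetition, a method must keep track of which examples each model has used.

We show that about $P$ evaluations per example support only about $(e\ln(eP))^t$ orderings of a given set of $t$ examples. The total number of sequences of length $t$ is then about $(Cn\ln(eP)/t)^t$. This is the number available to a single pass over order $n\ln(eP)$ examples.

## 5 Related work

**The value of repeated data.** Multiple passes improve the rates of SGD in linear regression (Pillaud-Vivien et al., 2018; Lin et al., 2025), and full-batch descent can beat one-pass SGD in single-index models (Kovačević et al., 2026). Yan et al. (2025) show that, for constant-step SGD with bounded inputs, the effective amount of data grows linearly in the number of passes and then saturates. These results compare particular algorithms, whereas Theorem 2 optimizes over all first-order algorithms at every budget. Novoselov et al. (2026) give minimax bounds with reuse for federated optimization under interpolation, and Livni (2022) bounds the data needed to answer adaptive gradient queries. We know of no earlier matching bounds that are logarithmic in the number of passes.

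**Removing the influence of an example on itself.** Ordered boosting evaluates each example on a model trained on its predecessors (Prokhorenkova et al., 2018). Kong & Valiant (2018) use increasing chains of examples to estimate learnability. Approximate message passing removes self-influence asymptotically for random designs (Bayati & Montanari, 2011; Lovig, 2026). Self-avoiding-walk estimators remove it exactly (Hopkins & Steurer, 2017). They are computed by color coding (Alon et al., 1995), whose dynamic program over subsets is the model for (1). Assumption (A2) is analogous to the smallness of crossing terms in the matrix concentration theory of Bandeira et al. (2023).

**Proof techniques.** The fractional base optimizer in Appendix B adapts corner gradient descent (Yarotsky, 2025). The rank argument in Appendix C builds on Nisan (1991), and the count of orderings is related to space–time tradeoffs for permutation problems (Koivisto & Parviainen, 2010). Random rotations are a standard way to reduce general algorithms to span methods (Woodworth & Srebro, 2016; Chewi et al., 2023).

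## 6 Conclusion

A dataset can validate every update while being reused. Under strong growth and small swap correlation, one block supports many descent steps on a smooth convex risk. The cost is exponential in the number of steps. For quadratic risks in unrestricted dimension and with unrestricted per-example curvature, the resulting tradeoff between data and computation is minimax optimal up to $O(\ln^4\kappa)$.

## References

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 1995.

Anonymous. T³: Training-time testing for data-constrained pretraining. Submitted to ICLR 2027, 2026.

A. Bandeira, M. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 2023.

M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 2011.

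S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

K. Kim, S. Kotha, P. Liang, and T. Hashimoto. Pre-training under infinite compute. arXiv:2509.14786, 2025.

M. Koivisto and P. Parviainen. A space–time tradeoff for permutation problems. *SODA*, 2010.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning. arXiv:2602.02431, 2026.

L. Lin, J. Wu, and P. Bartlett. Improved scaling laws in linear regression via data reuse. arXiv preprint, 2025.

R. Livni. Making progress based on false discoveries. arXiv:2204.08809, 2022.

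M. Lovig. Decoupled descent: Exact test error tracking via approximate message passing. arXiv:2604.27883, 2026.

N. Muennighoff et al. Scaling data-constrained language models. *NeurIPS*, 2023.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

L. Pillaud-Vivien, A. Rudi, and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.

L. Prokhorenkova, G. Gusev, A. Vorobev, A. V. Dorogush, and A. Gulin. CatBoost: unbiased boosting with categorical features. *NeurIPS*, 2018.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models (and an accelerated perceptron). *AISTATS*, 2019.

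B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

T. Yan, H. Wen, B. Li, K. Luo, W. Chen, and K. Lyu. Larger datasets can be repeated more: A theoretical analysis of multi-epoch scaling in linear regression. arXiv:2511.13421, 2025.

D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

## Overview of the appendices

Appendix A proves the two propositions and Theorem 1. Appendix B proves Theorem 2(b). Appendix C proves Theorem 2(a) and Corollary 1, and then discusses the scope of the results.

## A Proofs for the update

**Proof of Proposition 1.** For independent examples $z,z'$, define
$$
G_0(z,z')=\frac1m\sum_{j=1}^m\mathbb E_A\big[\nabla\ell(u(A),z)\mid A_j=z'\big].
$$
Let $\mathbb E_1$ and $\mathbb E_2$ integrate out the first and second arguments, and let $\mathsf T$ exchange them. Put $G=(I-\mathbb E_2)G_0$. Then $G(z,z')\in\mathcal V_z$.

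Expand the left side of (A2) over pairs consisting of one example from $Q$ and one from $A$. Given such a pair, the two batches are still independent. The left side therefore equals the $L^2$ inner product
$$
\big\langle(I-\mathbb E_1)G_0,\ \mathsf T(I-\mathbb E_1)G_0\big\rangle
=\big\langle G_0,\ (I-\mathbb E_1)(I-\mathbb E_2)\mathsf TG_0\big\rangle
=\langle G,\mathsf TG\rangle .
$$
Let $\mathcal B$ be the symmetric event that the largest cosine exceeds $\gamma_0$. Then
$$
\langle G,\mathsf TG\rangle\le\gamma_0\,\mathbb E\|G\|^2+\mathbb E\big[\|G\|^2\mathbf 1_{\mathcal B}\big].
$$

Write $\bar\nu=\mathbb E\,\nu(u(A))$. For fixed $z$, the centered conditional expectations of $\nabla\ell(u(A),z)$ given the individual $A_j$ are projections onto orthogonal subspaces. The Jensen and Bessel inequalities give $\mathbb E\|G\|^2\le\bar\nu/m$.

Jensen's inequality, followed by Cauchy–Schwarz over $z$ with $A$ fixed, gives $\mathbb E[\|G_0\|^2\mathbf 1_{\mathcal B}]\le\chi\sqrt\delta\,\bar\nu$. Since $\mathbb E_2G_0$ depends only on $z$, we also have $\mathbb E[\|\mathbb E_2G_0\|^2\mathbf 1_{\mathcal B}]\le\delta\bar\nu$. Hence $\mathbb E[\|G\|^2\mathbf 1_{\mathcal B}]\le4\chi\sqrt\delta\,\bar\nu$. The claim follows because $m\le n$. □

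**Proof of Proposition 2.** Condition on the earlier blocks. By induction on $|S|$, the state $s(S)$ is a symmetric function of $(Z_i)_{i\in S}$, and the function depends only on $|S|$. In particular, $w(S\setminus i)$ is independent of $Z_i$. Fold $i$ is evaluated once for each subset of the other $2k-1$ folds of size at least $k$. There are $4^{k-1}$ such subsets.

Fix the set $S$ reached by step $t$, and expand $\mathbb E\|\Xi_t\|^2$. By (A1), each diagonal term is at most $\mathbb E\,\nu(w_t)/m$. For $i\ne j$, condition also on the folds in $S\setminus\{i,j\}$. By symmetry, $w(S\setminus i)=u(Z_j)$ and $w(S\setminus j)=u(Z_i)$ for one map $u$. So (A2) bounds each off-diagonal term by $\gamma\,\mathbb E\,\nu(w_t)/m$. Since $|S|>k$ and $\gamma\le1/k$,
$$
\mathbb E\|\Xi_t\|^2\le\Big(\frac1k+\gamma\Big)\frac{\mathbb E\,\nu(w_t)}m\le\frac4N\,\mathbb E\,\nu(w_t).\qquad\square
$$

**A backward filtration.** Let $\mathcal G_t$ be generated by the data and by the indices of the folds added at steps $t,t+1,\dots$. These σ-fields decrease in $t$, and the state $s_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_{t+1}$, the set $S$ reached by step $t$ and the noise $\Xi_t$ are known, and the fold added at step $t$ is uniform on $S$. By linearity, (1) reads
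$$
s_{t+1}=\mathbb E\big[\,\mathcal U(s_t,\nabla L(w_t)+\Xi_t)\mid\mathcal G_{t+1}\big]. \tag{4}
$$
Moreover, $\Xi_t$ has mean zero given the orderings and the earlier blocks.

**Proof of Theorem 1.** Smoothness gives, for all $w$ and $\Xi$,
$$
L(w-\nabla L(w)-\Xi)\le L(w)-\tfrac12\|\nabla L(w)\|^2+\tfrac12\|\Xi\|^2 .
$$
Apply Jensen's inequality to (4), then this inequality, and then (2). We obtain
$$
\mathbb EL(w_{t+1})\le\mathbb EL(w_t)-\Big(\frac12-\frac{2B}N\Big)\mathbb E\|\nabla L(w_t)\|^2+\frac{2\sigma^2}N .
$$
The first claim follows from $N\ge8B$. Under strong convexity, $\|\nabla L\|^2\ge2(L-L^*)/\kappa$. Iterating gives the second claim. □

## B The accelerated upper bound

Errors within a block are correlated across steps. We therefore need an accelerated optimizer that tolerates arbitrary errors of small relative size.

### B.1 The base optimizer

Set $\delta=1/\ln\kappa<1/2$, $\vartheta=2-\delta$, and $\Gamma=3\ln\kappa$. On the punctured closed unit disc, let
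$$
\Psi(\zeta)=2(1-\zeta)^\vartheta/\zeta ,
$$
using the principal branch. This function decreases on $(0,1]$, and $\Psi(1/2)\ge1$. Hence some $r\in[1/2,1)$ satisfies $\Psi(r)=1/(2\kappa)$. Since $1/\vartheta\le\frac12+\frac\delta3$,
$$
1-r\ge(8\kappa)^{-1/\vartheta}\ge\frac1{6\sqrt\kappa}. \tag{5}
$$
With $w_t=0$ for $t\le0$, the base optimizer is
$$
w_{t+1}=-\sum_{j\ge1}\binom\vartheta j(-r)^jw_{t+1-j}+\frac r{4\kappa}w_t-\frac r2\,\hat g_t. \tag{6}
$$

**Lemma 1.** *Let $L$ be as in Section 4. Run (6) with $\hat g_t=g_t+\Xi_t$, where $g_t=\nabla L(w_t)$ and the $\Xi_t$ are arbitrary. Then*
$$
g_t=g_t^\circ-\sum_{j<t}r^{t-j}h_{t-j}\Xi_j ,
$$
*where the vectors $g_t^\circ$ and matrices $h_l$ depend only on $L$ and $\kappa$. We have $\sum_tr^{-2t}\|g_t^\circ\|^2\le288\Gamma^2\kappa$. The $h_l$ are the Taylor coefficients of a function $h$ that is analytic in the unit disc, continuous on its closure, and bounded in operator norm by $\Gamma$.*

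*Proof.* We first show that, for $0<\lambda\le1$ and $0<|\zeta|\le1$,
$$
|\Psi(\zeta)+\lambda|\ge\tfrac23\delta\lambda. \tag{7}
$$
Let $\zeta=e^{i\varphi}$. By conjugation, it suffices to treat $0\le\varphi\le\pi$. The case $\varphi=0$ is immediate. If $\varphi\ge\pi/3$, then $|\Psi|\ge2$ and (7) holds. If $0<\varphi<\pi/3$, then $\arg\Psi=-\pi+\frac\delta2(\pi-\varphi)$, so
$$
|\Psi+\lambda|\ge\lambda\sin(\delta\pi/3)\ge\tfrac23\delta\lambda .
$$

This boundary estimate is valid for every $\delta\in(0,1]$. At $\delta=1$, the function $2(1-\zeta)^{2-\delta}+\lambda\zeta$ has no zero in the closed disc. By the argument principle it has none for any $\delta\in(0,1]$. The maximum principle, applied to $1/(\Psi+\lambda)$, proves (7).

Let $H$ be the Hessian of $L$, and define
$$
h(\zeta)=H\big(\Psi(\zeta)-\tfrac1{2\kappa}+H\big)^{-1}.
$$
Since $H-\frac1{2\kappa}\succeq H/2$, inequality (7) gives $\|h\|\le3/\delta=\Gamma$. Also $h(0)=0$ and $h(r)=I$.

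Write $W=\sum_tw_t(\zeta/r)^t$, and define the formal series $G$ and $\Xi$ from $g_t$ and $\Xi_t$ in the same way. Equation (6) and the identity $g_t=g_0+Hw_t$ become
$$
\big(\Psi-\tfrac1{2\kappa}\big)W=-G-\Xi,\qquad G=HW+\frac{g_0}{1-\zeta/r}.
$$
Hence
$$
G=\frac{I-h(\zeta)}{1-\zeta/r}\,g_0-h(\zeta)\,\Xi .
$$
The first term is analytic in the disc because $h(r)=I$. By (5), its norm on the circle is at most $12\Gamma\sqrt\kappa\,\|g_0\|$. Parseval's identity and $\|g_0\|^2\le2$ complete the proof. □

### B.2 Proof of Theorem 2(b)

**Parameters.** Take
$$
k=\lfloor\min\{1+\log_4P,\ 1/\gamma\}\rfloor,\qquad m=\lceil8B\Gamma^2/k\rceil .
$$
Then $4^{k-1}\le P$, $K/3\le k\le B$, and $16B\Gamma^2\le N\le18B\Gamma^2\le n$. RT³ takes $k\lfloor n/N\rfloor$ steps. Let $T$ be half of this number, rounded down.

If $T<6\sqrt\kappa$, output $0$. In this case the exponent in (b) is bounded, so (b) holds for large $C$. Otherwise $T\ge kn/(6N)$, and we output the mean of entries $T+1,\dots,2T$ of the final state.

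**Removing the averages.** Define an auxiliary run with the same noise sequence by
$$
\tilde s_0=s_0,\qquad\tilde s_{t+1}=\mathcal U\big(\tilde s_t,\nabla L(\tilde w_t)+\Xi_t\big),\qquad\tilde w_t=w(\tilde s_t).
$$
Because $\nabla L$ is affine, (4) and the tower property give $s_t=\mathbb E[\tilde s_t\mid\mathcal G_t]$ by induction. Jensen's inequality and (2) yield
$$
\mathbb E\|\Xi_t\|^2\le\frac4N\,\mathbb E\,\nu(\tilde w_t). \tag{8}
$$
Jensen's inequality also shows that the expected excess risk of the output is at most $\frac\kappa2\mathbb E\|\bar g\|^2$, where $\bar g=\frac1T\sum_{t=T+1}^{2T}\nabla L(\tilde w_t)$.

**Weighted gradient norms.** Let $v_t=\sum_{j\le t}r^{2(t-j)}\mathbb E\,\nu(\tilde w_j)$, which is finite by induction. Apply Lemma 1 to the auxiliary run, with the noise set to zero from time $t$ on. Parseval's identity and (8) give
$$
v_t\le576B\Gamma^2\kappa\,r^{2t}+\frac{8B\Gamma^2}N\,v_t+\frac{\sigma^2}{1-r^2}.
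$$
Since $8B\Gamma^2/N\le1/2$,
$$
v_t\le1152B\Gamma^2\kappa\,r^{2t}+\frac{2\sigma^2}{1-r^2}. \tag{9}
$$

**The averaged gradient.** By Lemma 1, $\bar g=\bar g^\circ-\sum_{j<2T}F_j\Xi_j$, where $\|\bar g^\circ\|^2\le288\Gamma^2\kappa r^{2T}$ and
$$
F_j=\frac1T\sum_{t=\max(T,j)+1}^{2T}r^{t-j}h_{t-j}.
$$
Cauchy's formula and (5) give
$$
\Big\|\sum_{l=l_1}^{l_2}r^lh_l\Big\|\le\frac\Gamma{2\pi}\int_{-\pi}^{\pi}\frac{2r^{l_1}}{|1-re^{i\varphi}|}\,d\varphi\le C\Gamma^2r^{l_1}.
$$
Thus $\|F_j\|\le C\Gamma^2r^{(T-j)_+}/T$.

Terms $F_j\Xi_j$ from different blocks are orthogonal in $L^2$, and each block contributes at most $k$ terms. With (8), this gives
$$
\mathbb E\Big\|\sum_jF_j\Xi_j\Big\|^2\le\frac{C\Gamma^4k}{NT^2}\sum_{j\le2T}r^{2(T-j)_+}\,\mathbb E\,\nu(\tilde w_j).
$$
The last sum equals $v_{2T}+(1-r^2)\sum_{t=T}^{2T-1}v_t$. By (9) and $T(1-r^2)\ge1$, it is at most $CT(B\Gamma^2\kappa r^{2T}+\sigma^2)$.

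Using $NT/k\ge n/6$ and $n\ge B\Gamma^2$, we conclude that
$$
\mathbb E\|\bar g\|^2\le C\Gamma^4\big(\kappa r^{2T}+\sigma^2/n\big).
$$
Finally, $r^{2T}\le e^{-T/(3\sqrt\kappa)}$, $T\ge cnK/(B\ln^2\kappa)$, and $\Gamma^4\le C\kappa$. This proves (b). □

## C The lower bound

Write $M=nP$. We may assume that the algorithm makes exactly $M$ queries.

### C.1 The hard problems

**Spectrum.** Let $\mathcal I=[2/\kappa,1]$. Consider harmonic measure from $0$ in the plane domain $\{|\zeta-1|<2\}\setminus\mathcal I$. Let $\theta$ be its mass on the circle, and let $\mu$ be its normalized restriction to $\mathcal I$. We claim that
$$
\theta\le6/\sqrt\kappa. \tag{10}
$$
The Green function of $\mathcal I$ is $\ln|y+\sqrt{y^2-1}|$, where $y$ is the affine coordinate taking $\mathcal I$ to $[-1,1]$. It is harmonic in the domain and vanishes on $\mathcal I$. On the circle $|y|\ge3$, so it exceeds $1$ there. Hence $\theta$ is at most its value at $0$, which is
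$$
\ln\frac{\sqrt{\kappa/2}+1}{\sqrt{\kappa/2}-1}\le\frac6{\sqrt\kappa}.
$$

Set $\lambda_0=1$ and $\pi_0=1/2$. Let $\lambda_1,\dots,\lambda_{M+1}\in\mathcal I$ and $2\pi_1,\dots,2\pi_{M+1}>0$ be the nodes and weights of Gaussian quadrature for $\mu$. This rule is exact through degree $2M$. Put $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_{M+1})$.

**Words.** We use two versions of one construction over an alphabet $[V]$.

- In the *ordered* version, words are sequences and $b=B/4$.
- In the *unordered* version, words are multisets and $b=\gamma B/4$.

Let $a\omega$ be the word $\omega$ with the letter $a$ added, on the left in the ordered version. Let $\#_a\omega$ be the multiplicity of $a$ in $\omega$. A word is *simple* if no letter repeats.

Let $\mathcal F$ have an orthonormal basis $e_\omega$ indexed by the words of length at most $M$. For a parameter $R\ge1$, set $\alpha_j=R^{2^j-1}$ and define
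$$
C_ae_\omega=\alpha_{\#_a\omega}\,e_{a\omega}\ \ \text{if }|\omega|<M,\qquad C_ae_\omega=0\ \ \text{if }|\omega|=M .
$$

**Losses.** An example $z=(a,\tau)$ is uniform on $[V]\times\{\pm1\}$. On $\mathbb R^{M+2}\otimes\mathcal F\otimes\mathbb R^d$, define
$$
Y_z=(I+\tau\sqrt b\,C_a)(I+\tau\sqrt b\,C_a)^\top,\qquad H_z=\tfrac12\Lambda\otimes Y_z\otimes I_d,
$$
$$
\ell(w,z)=\tfrac12(w-w^*)^\top H_z(w-w^*),\qquad w^*=\big(2\sqrt{\pi_j/\lambda_j}\big)_j\otimes e_\emptyset\otimes f,
$$
where $f$ is a unit vector. Each loss is a convex quadratic. Below, each operator acts on its own tensor factor.

**Lemma 2.** *Fix $n$, $P$, and $R$. For all large $V$ and all $d$, both versions belong to the class of Section 4.*

*Proof.* Let $\Pi_a$ project onto the words containing $a$. Then
$$
Y_z=I+\tau\sqrt b\,J_a+D_z,\qquad J_a=C_a(I-\Pi_a),\qquad D_z=(Y_z-I)\Pi_a ,
$$
and $\|J_a\|\le1$. We have $\sum_a\Pi_a\preceq MI$, and $\|Y_z\|$ is bounded independently of $V$. Therefore $\mathbb E\|D_zg\|^2\le\epsilon_V^2\|g\|^2$ for every fixed $g$, where $\epsilon_V\to0$ as $V\to\infty$.

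The matrix $\bar Y=\mathbb EY_z=I+b\,\mathbb EC_aC_a^\top$ satisfies $I\preceq\bar Y\preceq(1+\epsilon_V)I$ and $\bar Ye_\emptyset=e_\emptyset$. For $\epsilon_V\le1$, the Hessian of $L$ thus has spectrum in $[1/\kappa,1]$. Also $L^*=0$ and $L(0)=\sum_j\pi_j=1$.

Put $g(w)=\frac12\Lambda(w-w^*)$, so that $\|g(w)\|\le\|\nabla L(w)\|$. The noise of one example is
$$
\xi_z(w)=(\tau\sqrt b\,J_a+D_z-\mathbb ED_z)\,g(w).
$$
For large $V$, its second moment is at most $2b\|\nabla L(w)\|^2$. This gives (A1), since $1+2b\le B$. In the unordered version it also gives (A2) by Cauchy–Schwarz, since $2b\le\gamma B$.

In the ordered version, $J_a$ and $J_{a'}$ have orthogonal ranges unless $a=a'$. Expand the left side of (A2) as an average of $m^2$ terms. In each term, the two letters agree with probability $1/V$, even conditionally on either batch. Each term is therefore at most
$$
\big(b/V+2\sqrt b\,\epsilon_V+\epsilon_V^2\big)\,\mathbb E\|\nabla L(u(A))\|^2 .
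$$
For large $V$ the prefactor is below $\gamma B/n$, which gives (A2). □

### C.2 From algorithms to polynomials

As $V\to\infty$, the $n$ sampled letters are distinct with probability tending to one. On this event, rename them $1,\dots,n$. Changing the signs of the basis vectors makes every sampled sign $+1$ and fixes $e_\emptyset$. Write $Y=(Y_1,\dots,Y_n)$ for the sampled matrices.

Call a polynomial $p$ in noncommuting variables $y_1,\dots,y_n$ *admissible* if $p=p_{M+1}$ for a sequence
$$
p_t=1+\sum_{l<t}c_{tl}\,y_{i_l}\,p_l,\qquad t=1,\dots,M+1, \tag{11}
$$
with real $c_{tl}$ and indices $i_l\in[n]$. Such a polynomial has degree at most $M$ and constant term $1$. Let $M_i=|\{l:i_l=i\}|$, so that $\sum_iM_i=nP$. Define
$$
\rho_R(p)=\sum_j\pi_j\,\|p(\lambda_jY)e_\emptyset\|^2,\qquad\rho_R=\inf_{p\text{ admissible}}\rho_R(p)\le1 .
$$
These quantities do not depend on $V$ or $d$.

**Lemma 3.** *In both versions, $\mathcal E(n,P)\ge\rho_R$ for every $R\ge1$.*

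*Proof.* Give the algorithm the loss $\ell(U^\top w,z)$, where $U$ is a Haar orthogonal matrix. The class is invariant under this change. Fix the algorithm's random seed and a sample with distinct letters.

Let $v_1,\dots,v_M$ be the queries and $v_{M+1}$ the output, each multiplied by $U^\top$. Let $g_t=H_{z_{i_t}}(v_t-w^*)$. The algorithm observes $Ug_t$ and a loss value determined by $v_t$ and $i_t$.

Each query reveals the preimage under $U$ of a known vector, and then the image of a known vector. By induction, given $(v_l,g_l,Uv_l,Ug_l)_{l<t}$, the matrix $U$ is Haar among the orthogonal maps with the revealed values on
$$
\mathcal S_t=\operatorname{span}\{v_l,g_l:l<t\}.
$$
The component of $v_t$ orthogonal to $\mathcal S_t$ is therefore zero or has a conditionally uniform direction.

Give this direction an independent length with the appropriate chi distribution, and add an independent standard Gaussian vector in $\mathcal S_t$. If the component is zero, use a fresh Gaussian vector instead. This produces independent standard Gaussian vectors $G_1,\dots,G_{M+1}$ with $v_t\in\mathcal S_t+\mathbb RG_t$.

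View each $G_t$ as a matrix with rows in $\mathbb R^d$, and let $F$ be the span of all these rows. The subspace $\mathcal R=\mathbb R^{M+2}\otimes\mathcal F\otimes F$ contains every $G_t$ and is invariant under every $H_z$. By induction, $v_t\in\operatorname{span}\{g_l:l<t\}+\mathcal R$. A second induction gives
$$
v_t-w^*\in-p_t(\Lambda Y)\,w^*+\mathcal R
$$
for random polynomials $p_t$ of the form (11).

Project the last tensor factor onto $F^\perp$ and use $\bar Y\succeq I$. This gives
$$
L(v_{M+1})\ge\tfrac14\|\Lambda^{1/2}(v_{M+1}-w^*)\|^2\ge\operatorname{dist}(f,F)^2\,\rho_R .
$$
The subspace $F$ is uniformly distributed, and its dimension is bounded independently of $d$. So $\mathbb E\operatorname{dist}(f,F)^2\to1$ as $d\to\infty$. Let $d\to\infty$ and then $V\to\infty$. The worst case over $U$ is at least the average, which proves the lemma. □

### C.3 Repeated letters disappear

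Set $X_i=(Y_i-I)/\sqrt b=C_i+C_i^\top+\sqrt b\,C_iC_i^\top$. For $|\omega|<M$ and $j=\#_i\omega$,
$$
X_ie_\omega=\alpha_je_{i\omega}+\mathbf 1[\omega=i\omega']\big(\alpha_{j-1}e_{\omega'}+\sqrt b\,\alpha_{j-1}^2e_\omega\big). \tag{12}
$$
In the unordered version, $X_i$ reads and changes only the multiplicity of $i$. A product of at most $M$ factors applied to $e_\emptyset$ then does not depend on their order. In that version we regard all polynomials as commutative.

Write $x_\omega$ for the monomial of a word $\omega$, $q[\omega]$ for its coefficient in a polynomial $q$, and $\|q\|^2=\sum_\omega q[\omega]^2$. A polynomial is *multilinear* if it is supported on simple words.

On polynomials of degree at most $M$, the map $q\mapsto q(X)e_\emptyset$ is triangular with respect to word length and has nonzero diagonal. So each word $\omega$ over $[n]$ has a unique polynomial $\psi_\omega$ with $\psi_\omega(X)e_\emptyset=e_\omega$.

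Solve (12) for $e_{i\omega}$. If $j=0$, this gives $\psi_{i\omega}=x_i\psi_\omega$. If $j\ge1$, it expresses $\psi_{i\omega}$ through $x_i\psi_\omega$, $\psi_\omega$, and $\psi_{\omega'}$ with coefficients that tend to zero as $R\to\infty$, because $\alpha_{j-1}^2/\alpha_j=1/R$. By induction on length,
$$
\psi_\omega=x_\omega\ \text{ if $\omega$ is simple},\qquad\psi_\omega\to0\ \text{ as $R\to\infty$ otherwise}. \tag{13}
$$

Choose admissible $p^R$ with $\rho_R(p^R)\le\rho_R+1/R$. Substitute $y_i=\lambda_j(1+\sqrt b\,x_i)$ and expand:
$$
q_j^R(x):=p^R\big(\lambda_j(1+\sqrt b\,x)\big)=\sum_\omega c^{R,j}_\omega\,\psi_\omega .
$$
Then $\rho_R(p^R)=\sum_j\pi_j\|c^{R,j}\|^2\le2$. Pass to a sequence $R\to\infty$ along which every $c^{R,j}$ converges and the counts $M_i$ are constant. By (13), $q_j^R$ converges to a multilinear polynomial $q_j$ with $\|q_j\|\le\lim\|c^{R,j}\|$.

The substitution is invertible, so $p^R$ converges to some $p$. Put $\phi(\zeta)=p(\zeta,\dots,\zeta)$ and $q=q_0$. The real polynomial $\phi$ has degree at most $M$, and
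$$
\phi(0)=1,\qquad\phi(1+\zeta)=q\big(\zeta/\sqrt b,\dots,\zeta/\sqrt b\big). \tag{14}
$$
The constant term of $q_j$ is $\phi(\lambda_j)$. Lemma 3 and the quadrature rule therefore give
$$
\mathcal E(n,P)\ge\rho:=\tfrac12\|q\|^2+\tfrac12\int\phi^2\,d\mu. \tag{15}
$$

### C.4 Counting the available sequences

**Lemma 4.** *In the ordered version, for every $y\ge0$,*
$$
\sum_{\omega:\,q[\omega]\ne0}y^{|\omega|}\le\exp\big(e(1+\ln P)\,ny\big).
$$

*Proof.* **A rank bound.** For a letter $i$, define the linear map
$$
\partial_ix_\omega=\sum_{\omega=\omega'i\,\omega''}x_{\omega'}\otimes x_{\omega''}.
$$
Thus $\partial_iq$ is the matrix with entries $q[\omega'i\,\omega'']$. For any polynomial $s$,
$$
\partial_i(x_js)=\mathbf 1[j=i]\;1\otimes s+(x_j\otimes1)\,\partial_is .
$$
Substitute $y_j=1+\sqrt b\,x_j$ in (11), and call the resulting polynomials $s_t$. By induction on $t$, the second tensor factor of $\partial_is_t$ lies in $\operatorname{span}\{s_l:i_l=i\}$. Hence $\partial_iq_0^R$ has rank at most $M_i$. Rank cannot increase in a limit, so $\operatorname{rank}\partial_iq\le M_i$.

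**Few suffix sets.** For $I\subseteq[n]$, let $\mathcal P_I$ be the set of orderings of $I$ in the support of $q$. Fix $i\in I$. We claim that the set of letters to the right of $i$ takes at most $M_i$ values on $\mathcal P_I$.

Take words $\omega'_l\,i\,\omega''_l\in\mathcal P_I$ whose suffixes have distinct letter sets, sorted by size. The word $\omega'_l\,i\,\omega''_{l'}$ is simple only if every letter of $\omega''_{l'}$ occurs in $\omega''_l$. Since $q$ is multilinear, the submatrix $(q[\omega'_l\,i\,\omega''_{l'}])_{l,l'}$ is triangular with nonzero diagonal. The rank bound proves the claim.

**Few orderings.** Let $\beta=1+\ln P$, and suppose $\mathcal P_I$ is nonempty. Draw $\omega$ uniformly from $\mathcal P_I$. Independently, mark each letter of $I$ with probability $1/\beta$.

For each marked letter, record the set of letters to its right. These records determine the order of the marked letters and the set of letters in each maximal unmarked run. Only the order within each run remains unknown. The entropy of $\omega$ given the marks is $\ln|\mathcal P_I|$, so
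$$
\ln|\mathcal P_I|\le\frac1\beta\sum_{i\in I}\ln M_i+\mathbb E\sum_{\text{runs}}\ln\big(|\text{run}|!\big).
$$

Assign to each position one plus the number of consecutive unmarked letters immediately to its right. Over a run, these numbers have product $|\text{run}|!$. Given $\omega$, each has mean at most $\sum_{j\ge0}(1-1/\beta)^j=\beta$. By Jensen's inequality, the last term is at most $|I|\ln\beta$. Therefore
$$
|\mathcal P_I|\le\prod_{i\in I}\beta M_i^{1/\beta}.
$$

Sum over $I$, and use concavity with $\sum_iM_i=nP$:
$$
\sum_Iy^{|I|}|\mathcal P_I|\le\prod_{i=1}^n\big(1+y\beta M_i^{1/\beta}\big)\le\exp\big(y\beta nP^{1/\beta}\big)\le\exp(e\beta ny).\qquad\square
$$

In the unordered version, simple words are subsets of $[n]$, so the same sum is at most $(1+y)^n\le e^{ny}$.

### C.5 Proof of Theorem 2(a) and Corollary 1

**The exponential term.** Use the ordered version if $K=1+\ln P$, and the unordered version otherwise. Apply Cauchy–Schwarz to (14), and use the counts above with $y=|\zeta|^2/b$. In both cases,
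$$
|\phi(1+\zeta)|^2\le\|q\|^2\exp\big(4e\,nK|\zeta|^2/B\big).
$$
By (15), $|\phi|^2\le2\rho\exp(16e\,nK/B)$ on the circle of radius $2$ about $1$, and $\int\phi^2d\mu\le2\rho$.

The function $\ln|\phi|^2$ is subharmonic. Integrate it against harmonic measure, and apply Jensen's inequality on $\mathcal I$:
$$
0=\ln|\phi(0)|^2\le(1-\theta)\ln(2\rho)+\theta\Big(\ln(2\rho)+\frac{16e\,nK}B\Big).
$$
By (10) and $96e<261$, we obtain $\rho\ge\frac12\exp\big(-261\,nK/(B\sqrt\kappa)\big)$.

**The batch term.** We may assume $n<B/4$. Use the ordered version and set $\zeta=-1$ in (14). There are $n^t$ words of length $t$, so
$$
1\le\|q\|^2\sum_{t\ge0}(n/b)^t\le\frac{2\rho}{1-4n/B}.
$$
This gives $\rho\ge\frac12-2n/B$.

**The noise term.** This is the classical two-point argument. Assume $\sigma>0$. In one dimension, take
$$
\ell(w,z)=\frac{w^2}{2\kappa}-zw,\qquad z\sim\mathcal N(\pm\Delta,\sigma^2),\qquad\Delta^2=\min\{\sigma^2/n,\ 2/\kappa\}.
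$$
Both problems satisfy (A1) and $L(0)-L^*\le1$. Their noise does not depend on $w$, so the left side of (A2) is zero.

For a uniformly random sign, any test errs with probability at least $\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function. An output that is zero or has the wrong sign has excess risk at least $\kappa\Delta^2/2$. This proves the third bound and completes (a).

Solving (a) and (b) for $n$, with $\varepsilon\le1/10$, gives (3). □

**Proof of Corollary 1.** Take $R=1$ and no rotation. Then $\|H_z\|\le\frac12(1+\sqrt b)^2\le B$.

For a linear held-out method, the output error is $-p(\Lambda Y)w^*$ with $p$ admissible and multilinear. Hence each $q_j=p(\lambda_j(1+\sqrt b\,x))$ is multilinear. When the sampled letters are distinct, the first part of (13) shows that the excess risk is at least $\sum_j\pi_j\|q_j\|^2$. This is at least the quantity $\rho$ in (15), so no limit in $R$ is needed.

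Lemma 4 and the arguments above now apply unchanged, and we let $V\to\infty$. The losses used for the noise term are already convex and $B$-smooth. □

### C.6 Interpretation and scope

**The worst case depends on the budget.** The dimension and per-example curvature of the hard problem are chosen after $n$ and $P$. On a fixed problem, or under a bound on per-example smoothness, ordinary reuse can be much cheaper than RT³. Corollary 1 shows that the exponential cost remains under bounded curvature for linear methods that keep every gradient held out.

**Beyond quadratic risks.** For smooth strongly convex risks with $\sigma=0$ and $\gamma\ge1/B$, Theorem 1 gives $O(B+B\kappa\ln(1/\varepsilon)/K)$ examples. For fixed $\kappa$, this matches Theorem 2(a) in $B$, $P$, $\gamma$, and $\varepsilon$. The optimal dependence on $\kappa$ at intermediate budgets remains open for this larger class.

**Limits of the analysis.** Propositions 1 and 2 apply to nonconvex models, but the risk bounds use convexity to average weights. They do not cover deep networks, and they do not explain the measured language-model gains of T³.
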